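\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\begin{document}

\title{The Limits of Opportunistic Gossiping in Network Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a gossip network of $n$ nodes with an arbitrary connected undirected topology, in which a source updates all nodes at equal Poisson rates. A scheduler, which may be centralized and know the entire past, speeds up or slows down each node without raising the time-average gossip rate of any node. We call the scheduler \emph{opportunistic} if, at every instant, each node is sped up at least as much as every node of equal or higher age. We show that no opportunistic scheduler improves the average version age of the stalest node by more than a factor of $\exp(O(\sqrt{\log n\log\log n}))$ over age-blind gossiping. Thus, this form of priority never changes the polynomial order of that age. If the link rates are bounded below, as in the usual bounded-degree models, the limit becomes $\exp(O(\sqrt{\log n}))$. This is tight: we construct networks of maximum degree three in which a distributed threshold rule gains $\exp(\Omega(\sqrt{\log n}))$ at every node. On rings and wrap-around grids of fixed dimension, the gain is at most a constant. Finally, for every vertex-transitive network, we determine up to constant factors the least age achievable by distributed rules in which the rate of a node is a non-increasing function of its own age. This age is $O(1)$ on vertex-transitive expanders, including those of bounded degree.
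\end{abstract}

\section{Introduction}

In a gossip network, nodes track a changing source by passing their latest versions to random neighbors. The timeliness of a node is measured by its \emph{version age}, the number of versions by which it trails the source \cite{yates}. When all nodes gossip at the same fixed rate, the average version age is $\Theta(\log n)$ in a fully-connected network \cite{yates}, $O(\sqrt n)$ on a ring \cite{buyukates}, and $O(n^{1/3})$ on a two-dimensional grid \cite{srivastava}. Reference \cite{maranzatto} relates the age to first passage percolation and finds its order on every bounded-degree graph. A survey of the area is given in \cite{survey}.

Fixed rates spend many transmissions on stale information. Mitra and Ulukus \cite{mitra} propose to move the gossip rate from staler nodes to fresher ones. Their scheme, ASUMAN, has $O(1)$ age in a fully-connected network and in a hierarchical network with $O(\sqrt n)$ connectivity, but $\Omega(n)$ age on a ring. They attribute this failure to a lack of connectivity, and ask for distributed schemes that outperform uniform gossiping on rings, grids and other topologies. In the fully-connected case, \cite{mitra2} gives further $O(1)$ schemes and a converse, and \cite{hasan} optimizes the decisions of the transmitter. We are not aware of an earlier converse for opportunistic gossiping on general topologies.

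This leaves a basic question open. The failure on the ring could be a defect of one scheme, which a better allocation of rates among the ages would repair. It could also be a limit of the principle that fresher nodes should gossip faster. How much can this principle gain, and on which networks?

To answer this question, we consider all schedulers that follow the principle at every instant. They may be centralized, use the whole history of the network, and have arbitrarily high peak rates, as long as no node exceeds its nominal rate on average. The class contains age thresholds, all other non-increasing functions of age, and the rule that shares the total rate among the current minimum-age nodes. ASUMAN approximates the last rule by comparing ages once per frame, and is therefore not literally in the class.

Our main result, Theorem~\ref{thm:main}, is that on every connected undirected network, such schedulers improve the age of the stalest node by at most a factor of $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. The reason is that a version cannot be pushed forward unless all nodes that already hold it keep transmitting. To carry a version over a long distance, its sender's whole neighborhood must therefore transmit for a long time. This is affordable only if many different neighborhoods take turns. The same must hold at every distance scale, and $n$ nodes leave room for only about $\sqrt{\log n}$ such scales.

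Next, we turn to finite connectivity. On rings and wrap-around grids, opportunism gains at most a constant factor (Theorem~\ref{thm:grid}). At the level of age scaling, this answers the question of \cite{mitra} negatively for these topologies and this class of schedulers. In contrast, some networks of maximum degree three have a gain of $\exp(\Omega(\sqrt{\log n}))$ (Theorem~\ref{thm:tight}). This matches our converse for such networks, and is much larger than the $\log n$ gain of the fully-connected network. Finally, for vertex-transitive networks, we give a formula for the optimal age of distributed age-based rules, up to constant factors (Theorem~\ref{thm:formula}). It shows that bounded degree suffices for $O(1)$ age.

We use several earlier ideas. Iterating a packing bound over scales, and matching it with a Tower of Hanoi graph, is how Lavrov, Loh and Messegu\'e \cite{lavrov} determine the largest diameter of distance-uniform graphs. Here, the distances are random, the link rates are arbitrary, and many versions compete under adaptive control. To handle the randomness, we use the hitting time martingale of Aldous \cite{aldous}, the greedy spanner of \cite{althofer}, and a sampling argument in the style of \cite{karger}.

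\section{System Model}

There is a source, labeled $0$, and a set of nodes $\cN=\{1,\ldots,n\}$, with $n\geq4$. The source generates versions as a Poisson process of rate $\lambda_e$. It delivers its current version to each node as an independent Poisson process of rate $\lambda/n$. The ratio $\lambda_e/\lambda$ is fixed, and implied constants may depend on it. Let $N_s(t)$ and $N_i(t)$ be the versions at the source and at node $i$, all initially $0$. The version age is $\Delta_i(t)=N_s(t)-N_i(t)$. A node always keeps the newest version that it has received.

The topology is a connected undirected graph with nominal link rates $w_{ij}=w_{ji}$. The smallest positive link rate is $w_{\min}$. In the usual model on a $\delta$-regular graph, every link has rate $\lambda/\delta$.

A \emph{scheduler} chooses multipliers $r_i(t)\geq0$, and node $i$ transmits to node $j$ at rate $r_i(t)w_{ij}$. Formally, each directed link $(i,j)$ carries an independent Poisson process of points $(t,\xi)\in\mathbb{R}_+^2$ with intensity $w_{ij}\,dt\,d\xi$. A point is a transmission if $\xi\leq r_i(t)$. The multipliers are predictable, so they may depend on the entire past and on independent randomness. They are bounded by a constant, which may be arbitrarily large.

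The scheduler is \emph{admissible} if
\begin{align}
\limsup_{T\to\infty}\frac1T\int_0^T\E[r_i(t)]\,dt\leq1,\qquad i\in\cN, \label{budget}
\end{align}
and it is \emph{opportunistic} if, for all $i$, $j$ and $t$,
\begin{align}
\Delta_i(t^-)\leq\Delta_j(t^-)\quad\Longrightarrow\quad r_i(t)\geq r_j(t). \label{opp}
\end{align}
In particular, nodes of equal age have equal multipliers. We measure performance by
\begin{align}
a_i=\limsup_{T\to\infty}\frac1T\int_0^T\E[\Delta_i(t)]\,dt,\qquad a=\max_i a_i.
\end{align}
No node is fresher than the last delivery, so $a_i\geq\lambda_e/\lambda$. \emph{Uniform gossiping} is the age-blind scheduler $r_i\equiv1$. We denote its ages by $a_i^{\rm u}$ and $a^{\rm u}$, and call $a^{\rm u}/a$ the \emph{gain} of a scheduler.

An \emph{age-based rule} is an opportunistic scheduler of the form $r_i(t)=f_t(\Delta_i(t^-))$, where $f_t$ is non-increasing. The function $f_t$ may depend on $t$, on common randomness, and on the past times of source self-updates and deliveries. It may not depend on the recipients of the deliveries or on the outcomes of gossip. These rules are the distributed schedulers that we consider.

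A network is \emph{vertex-transitive} if its rate-preserving permutations can map any node to any other. In such a network, we can relabel the nodes by a uniformly random such permutation before running a scheduler. This preserves \eqref{opp} and replaces $\E[r_i(t)]$ and $\E[\Delta_i(t)]$ by their network averages. Hence, \emph{on vertex-transitive networks, our lower bounds on $a$ also apply to the network-average age, even if \eqref{budget} is imposed only on the network-average multiplier.} This covers the total rate constraint $B=n\lambda$ of \cite{mitra}.

\section{Passage Times in a Gossip Network}

In this section, we attach a deterministic metric to the network and prove three facts about it. Give each link $e$ an independent exponential weight $X_e$ of rate $w_e$. Let $\tau(i,j)$ be the least total weight of a path from $i$ to $j$, and define
\begin{align}
d(i,j)=\E[\tau(i,j)],\qquad \cB(u,s)=\{i\in\cN:d(u,i)\leq s\},\qquad L=\lceil\log_2n\rceil.
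\end{align}
Then $d$ is a metric, and distances refer to $d$ unless stated otherwise.

The set $\{j:\tau(u,j)\leq t\}$ is a Markov chain in $t$, which we call the \emph{rumor} from $u$. It moves from $S$ to $S\cup\{j\}$ at rate $\sum_{i\in S}w_{ij}$. It can equally be generated by independent Poisson clocks of rate $w_{ij}$ on the directed links. Restarting the rumor every $t$ time units shows that, for integers $m\geq1$,
\begin{align}
\Pb(\tau(i,j)\leq t)\geq p\quad\Longrightarrow\quad \Pb(\tau(i,j)>mt)\leq(1-p)^m\ \text{ and }\ d(i,j)\leq t/p. \label{restart}
\end{align}

We also let the rumor exit from each node $j$ to the source at rate $w_{j0}=\lambda/n$. With independent exponential weights $X_{j0}$ of this rate, the mean time to reach the source is
\begin{align}
b_i=\E\Big[\min_{j\in\cN}\big(\tau(i,j)+X_{j0}\big)\Big],\qquad b_0=0. \label{bdef}
\end{align}
For $i,j\in\cN$, we have $b_i\leq n/\lambda$ and $|b_i-b_j|\leq d(i,j)$. The recursion of \cite[Thm.~1]{yates}, or equivalently the duality of \cite[Thm.~2]{maranzatto}, states that
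\begin{align}
a_i^{\rm u}=\lambda_eb_i. \label{duality}
\end{align}

For a set $F$ of links, let $w(F)$ be their total rate. Lemma~\ref{lem:entry} shows that the ball around a stale node is only weakly connected to the source and to much fresher nodes.

\begin{lemma}\label{lem:entry}
Let $b_u\geq6s>0$. Let $F$ be the set of directed links $(x,y)$ with $x\in\cB(u,s)$, $y\in\cN\cup\{0\}$ and $b_y\leq b_u-6s$. Then $w(F)\leq1/s$.
\end{lemma}

\begin{Proof}
Generate the rumor by Poisson clocks. In one trial, we start a rumor at $u$, wait for time $2s$, and then wait until the clock of some link $(x,y)\in F$ rings. The trial succeeds if $x$ was reached during the first $2s$ time units. The link is independent of that period, so the success probability is at least $1/2$ by Markov's inequality.

Repeat the trial until it succeeds. By Wald's identity, this takes mean time at most $2(2s+1/w(F))$. The original rumor from $u$ contains all the restarted ones, so it has then reached some $y$ with $b_y\leq b_u-6s$. Continuing from $y$ gives $b_u\leq4s+2/w(F)+b_u-6s$, which is the claim.
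\end{Proof}

Given $\ell>0$, call a link $\{i,j\}$ \emph{short} if $d(i,j)\leq\ell$, and \emph{long} otherwise. Let $\tau_\ell$ be the passage time that uses only short links. Since $d(i,j)\leq1/w_{ij}$, all links are short when $\ell\geq1/w_{\min}$. The next lemma is an exponential form of the argument in \cite[Lemma~1]{aldous}.

\begin{lemma}\label{lem:tails}
For all $x,u\in\cN$ and $t\geq0$,
\begin{align}
\Pb(\tau_\ell(x,u)\leq t)\leq e^{(2t-d(x,u))/\ell}. \label{lowertail}
\end{align}
If all links are short, then also
\begin{align}
\Pb(\tau(x,u)>t)\leq e^{(d(x,u)-t/2)/\ell}. \label{uppertail}
\end{align}
\end{lemma}

\begin{Proof}
Let $h(S)=\E[\min_{i\in S}\tau(i,u)]$ and $\nabla_j=h(S)-h(S\cup\{j\})$. For $u\notin S$, the first-step equation of the rumor is
\begin{align}
\sum_{i\in S,\,j\notin S}w_{ij}\nabla_j=1. \label{firststep}
\end{align}
By the triangle inequality for $\tau$, we have $0\leq\nabla_j\leq d(i,j)$ for every $i\in S$. Thus, $\nabla_j/\ell\in[0,1]$ whenever a short link joins $S$ to $j$.

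Let $S_t$ be the rumor from $x$ restricted to short links. Since $e^z-1\leq2z$ on $[0,1]$, \eqref{firststep} shows that $e^{-(h(S_t)+2t)/\ell}$ is a supermartingale. It starts at $e^{-d(x,u)/\ell}$ and equals $e^{-2t/\ell}$ when $u\in S_t$. This gives \eqref{lowertail}.

If all links are short, then \eqref{firststep} and $1-e^{-z}\geq z/2$ on $[0,1]$ show that $e^{(h(S_t)+t/2)/\ell}\,\mathbf{1}\{u\notin S_t\}$ is a supermartingale. Since $h\geq0$, this gives \eqref{uppertail}.
\end{Proof}

Long links escape Lemma~\ref{lem:tails}, but their total rate is controlled by a covering number.

\begin{lemma}\label{lem:long}
Suppose that $R\subseteq\cN$ is covered by $K$ balls of radius $\rho$. Then the links $\{x,y\}\subseteq R$ with $d(x,y)>128L\rho$ have total rate at most $4K/\rho$.
\end{lemma}

\begin{Proof}
Partition $R$ into at most $K$ cells of diameter at most $2\rho$. Let each link $e$ inside $R$ arrive at time $X_e$, and stop at time $\rho$. At any time, call a link \emph{spanned} if its end cells coincide or are joined, in the graph on the cells, by a path of at most $2L$ kept links. An arriving link is \emph{kept} if it is not spanned.

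The kept links form a graph on the cells with no cycle of length $2L+1$ or less. This graph has no subgraph of minimum degree three. Indeed, in such a subgraph, the vertices within $L$ hops of a given vertex would form a tree with more than $2^L\geq n$ vertices. Repeatedly deleting a vertex of degree at most two shows that at most $2K$ links are kept.

A link that is not spanned has not yet arrived, so it arrives and is kept at rate $w_e$. A spanned link remains spanned. Hence, if $q_e$ is the probability that $e$ is not spanned at time $\rho$,
\begin{align}
\rho\sum_ew_eq_e\leq\E[\text{number of kept links}]\leq2K.
\end{align}
The links with $q_e>1/2$ therefore have total rate at most $4K/\rho$.

Now let $e=\{x,y\}$ have $q_e\leq1/2$, and take an independent copy $X'$ of all weights. If $e$ is spanned, we can travel from $x$ to $y$ using at most $2L$ kept links and at most $2L+1$ trips between two nodes of one cell. Each kept link has $X$-weight at most $\rho$, and each trip has mean $X'$-passage time at most $2\rho$. Given $X$, the mean total is at most $(6L+2)\rho\leq8L\rho$.

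Thus, with probability at least $1/4$, the passage time from $x$ to $y$ under the weights $\min(X,X')$ is at most $16L\rho$. These weights have the law of $X/2$, so $\Pb(\tau(x,y)\leq32L\rho)\geq1/4$. By \eqref{restart}, $d(x,y)\leq128L\rho$.
\end{Proof}

\section{Limits of Opportunistic Gossiping in General Topologies}

In this section, we prove the converse. Fix an admissible opportunistic scheduler with $a<\infty$, and set
\begin{align}
H=\frac{8(1+a)}{\lambda_e}. \label{Hdef}
\end{align}
A \emph{window} is an interval $(t,t+H]$. A node is \emph{refreshed} in a window if, at its end, the node holds a version generated inside it. The \emph{cost} of node $i$ is the integral of $r_i$ over the window. The phrase \emph{on average} means that we take expectations, average over $t\in[0,T]$, and let $T\to\infty$. We use $\limsup$ for upper bounds and $\liminf$ for lower bounds.

\begin{lemma}\label{lem:window}
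On average, each node has cost at most $H$, each directed link $(i,j)$ carries at most $Hw_{ij}$ transmissions, and each node is refreshed with probability at least $1/2$.
\end{lemma}

\begin{Proof}
The first two claims follow from \eqref{budget}. The number $\Pi$ of versions generated in a window is Poisson with mean $\mu=8(1+a)$. If $u$ is not refreshed, then $\Delta_u(t+H)\geq\Pi$, so either $\Pi<\mu/2$ or $\Delta_u(t+H)\geq\mu/2$. By the inequalities of Chebyshev and Markov, this has probability at most $(4+2a)/\mu\leq1/2$ on average.
\end{Proof}

Let $R(\theta)=\{i\in\cN:b_i\geq\theta\}$. Let $M(\theta,\rho)$ be the largest size of a subset of $R(\theta)$ whose pairwise distances exceed $\rho$. The next lemma is the main step. It shows that a small age forces these packing numbers to grow quickly from each scale to the next finer one.

\begin{lemma}\label{lem:packing}
Let $\theta\geq6s>0$, and suppose that one of the following holds:
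\begin{align}
\text{(A)}\quad\rho=\frac{s}{40960L^2};\qquad\qquad
\text{(B)}\quad\rho=\frac{s}{64}\ \text{ and }\ s\geq\frac{320L}{w_{\min}}.
\end{align}
Then
\begin{align}
M(\theta-6s,\rho)\geq\frac{\rho}{36H}\,M(\theta,3s). \label{packing}
\end{align}
\end{lemma}

\begin{Proof}
The claim is trivial if $R(\theta)$ is empty or $\rho\leq36H$. We may therefore assume that $H\leq s/8$ and $H\leq n/\lambda$.

\emph{Step 1: The geometry.} Put $R'=R(\theta-6s)$. Let $U\subseteq R(\theta)$ attain $M(\theta,3s)$, and let $Y\subseteq R'$ attain $M(\theta-6s,\rho)$. The balls $\cB(u,s)$, $u\in U$, lie in $R'$, and the larger balls $\cB(u,s+\rho)$ are disjoint. By maximality of $Y$, every $x\in R'$ has a \emph{center} $c(x)\in Y$ with $d(x,c(x))\leq\rho$.

Define short links using $\ell=s/(320L)$. The long links inside $R'$ have total rate at most $4|Y|/\rho$. In case (A), this is Lemma~\ref{lem:long}, since $\ell=128L\rho$. In case (B), there are no long links. Moreover, for $x\in R'$,
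\begin{align}
\Pb\big(\tau(x,c(x))>s/16\big)&\leq n^{-5}, \label{fill}\\
\Pb\big(\tau_\ell(x,u)\leq s/8\big)&\leq n^{-5}\qquad\text{whenever }d(x,u)\geq s/2. \label{speed}
\end{align}
Inequality \eqref{speed} follows from \eqref{lowertail}. In case (A), \eqref{fill} follows from \eqref{restart} with $t=2\rho$ and $p=1/2$. In case (B), \eqref{uppertail} bounds the probability in \eqref{fill} by $e^{-s/(64\ell)}=e^{-5L}$.

\emph{Step 2: A rumor for each version.} Once version $k$ has been delivered, define
\begin{align}
r^{(k)}(t)=\min\{r_i(t):N_i(t^-)\geq k\}.
\end{align}
By \eqref{opp}, a node that holds exactly version $k$ has multiplier exactly $r^{(k)}(t)$.

Suppose that node $x\in R'$ first holds version $k$ at time $\zeta$. Keep the points $(t,\xi)$ with $t>\zeta$ and $\xi\leq r^{(k)}(t)$, and measure their times by the \emph{virtual time} $\int_\zeta^tr^{(k)}$. Since $\zeta$ is a stopping time and $r^{(k)}$ is predictable, the random time change theorem \cite{brown} shows that these points form independent Poisson clocks of rates $w_{ij}$, independent of the past at $\zeta$. If the total virtual time is finite, we extend the clocks independently.

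These clocks generate a rumor from $x$, which we call the rumor of $(x,k)$. It has two properties. First, every transmission of version $k$ after time $\zeta$ is a ring of its clocks. Second, by induction over its jumps, every node that it has reached holds version $k$ or a newer one. Such a node has multiplier at least $r^{(k)}$ from then on.

Call $(x,k)$ \emph{bad} if its rumor fails to reach $c(x)$ by virtual time $s/16$, or if it reaches a node at distance at least $s/2$ from $x$ through short links by virtual time $s/8$. Given the past at $\zeta$, this has probability at most $(n+1)n^{-5}$, by \eqref{fill} and \eqref{speed}.

In a fixed window, consider the pairs $(x,k)$ for which both the generation of $k$ and the time $\zeta$ fall in the window. There are at most $n$ such pairs per delivery, so their mean number is at most $n\lambda H\leq n^2$. Hence, the probability that one of them is bad is at most $2/n^2\leq1/8$.

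\emph{Step 3: Charging the refreshed nodes.} Suppose that none of these pairs is bad, and that $u\in U$ is refreshed with version $k$. Trace backwards how each node first obtained $k$. This gives a chain $0=x_0,x_1,\ldots,x_m=u$ of successive transfers of version $k$ inside the window. Let $p\geq1$ be the least index such that $x_p,\ldots,x_m$ all lie in $\cB(u,s)$. There are three cases.
\begin{itemize}
\item[(i)] The sender $x_{p-1}$ is the source or lies outside $R'$. Then $b_{x_{p-1}}\leq b_u-6s$. We charge $u$ to this transfer. By Lemma~\ref{lem:entry} and the symmetry of the rates, all such links into $\cB(u,s)$, including those from the source, have total nominal rate at most $1/s$.

\item[(ii)] We have $x_{p-1}\in R'$, and some link of $x_{p-1},\ldots,x_m$ is long. We charge $u$ to the transmission over this link. It lies inside $R'$ and ends in $\cB(u,s)$, so no other node of $U$ is charged to it.

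\item[(iii)] We have $x_{p-1}\in R'$, and all these links are short. Then $d(x_p,u)>s-\ell\geq s/2$. The chain $x_p,\ldots,x_m$ is a path of short links in the rumor of $(x_p,k)$. As this pair is not bad, its virtual time exceeds $s/8$ before the window ends, while its rumor reaches $c(x_p)$ by virtual time $s/16$. Thus, $c(x_p)$ has cost at least $s/16$ in the window. We charge $u$ to $c(x_p)$. This center lies in $\cB(u,s+\rho)$, so it is charged only once.
\end{itemize}

\emph{Step 4: Averaging.} We now count the refreshed nodes of $U$ and apply Lemma~\ref{lem:window}. Each long link has two directions, and a window with a bad pair contributes at most $|U|$. Therefore,
\begin{align}
\frac{|U|}{2}\leq\frac{H}{s}|U|+\frac{8H}{\rho}|Y|+\frac{16H}{s}|Y|+\frac{|U|}{8}.
\end{align}
Since $H\leq s/8$ and $\rho\leq s/16$, we obtain $|U|/4\leq9H|Y|/\rho$, which is \eqref{packing}.
\end{Proof}

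Applying Lemma~\ref{lem:packing} at a geometric sequence of scales gives our main result.

\begin{theorem}\label{thm:main}
On every connected undirected network, every admissible opportunistic scheduler satisfies
\begin{align}
\frac{a^{\rm u}}{a}\leq\exp\Big((2+o(1))\sqrt{\ln n\,\ln\ln n}\Big), \label{mainA}
\end{align}
where the $o(1)$ term depends only on $n$ and $\lambda_e/\lambda$. It also satisfies
\begin{align}
\frac{a^{\rm u}}{a}=O\left(\Big(1+\frac{\lambda\log n}{w_{\min}}\Big)e^{3.25\sqrt{\ln n}}\right). \label{mainB}
\end{align}
In particular, the gain is $\exp(O(\sqrt{\log n}))$ whenever $w_{\min}\geq\lambda\exp(-O(\sqrt{\log n}))$.
\end{theorem}

\begin{Proof}
For \eqref{mainA}, let $Q=122880L^2$ and $H'=H$. For \eqref{mainB}, let $Q=192$ and $H'=\max(H,L/w_{\min})$. These values of $Q$ are the ratios $3s/\rho$ in cases (A) and (B), respectively. With $b=\max_ib_i$, define
\begin{align}
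s_j=\frac{b}{12Q^{j-1}},\qquad \rho_j=3s_{j+1}=\frac{b}{4Q^j},\qquad \theta_1=b,\qquad\theta_{j+1}=\theta_j-6s_j.
\end{align}
Since $\sum_j6s_j<b$, we have $\theta_j\geq6s_j$ for all $j$.

Let $J$ be the largest integer with $b\geq144H'Q^J$, and suppose first that $J\geq1$. For $j\leq J$, we have $s_j\geq12QH'$, which gives the extra condition in case (B). We apply \eqref{packing} for $j=1,\ldots,J$, starting from $M(\theta_1,3s_1)\geq1$, and obtain
\begin{align}
n\geq M(\theta_{J+1},3s_{J+1})\geq\prod_{j=1}^J\frac{b}{144HQ^j}\geq Q^{J(J-1)/2}.
\end{align}
Hence, $J\leq1+\sqrt{2\ln n/\ln Q}$. This also holds if $J\leq0$. By \eqref{duality} and the choice of $J$,
\begin{align}
a^{\rm u}=\lambda_eb<144\lambda_eH'Q^{J+1}\leq144\lambda_eH'Q^2\exp\Big(\sqrt{2\ln n\,\ln Q}\Big).
\end{align}
Finally, $\lambda_eH=8(1+a)=O(a)$, because $a\geq\lambda_e/\lambda$. In case (A), $\ln Q=(2+o(1))\ln\ln n$, which gives \eqref{mainA}. In case (B), $\sqrt{2\ln192}<3.25$, which gives \eqref{mainB}.
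\end{Proof}

\section{Age Scaling under Finite Connectivity}

We first treat the rings and grids raised in \cite{mitra}. Their packing numbers grow slowly, so a single scale is enough.

\begin{theorem}\label{thm:grid}
Fix $D\geq1$, and consider the wrap-around grid $\mathbb{Z}_m^D$ with $n=m^D$ nodes and link rates $\lambda/(2D)$. The least network-average age of an opportunistic scheduler with time-average total gossip rate at most $n\lambda$ is $\Theta(n^{1/(D+1)})$. In particular, it is $\Theta(\sqrt n)$ on the ring and $\Theta(n^{1/3})$ on the two-dimensional grid.
\end{theorem}

\begin{Proof}
Uniform gossiping has age $\Theta(n^{1/(D+1)})$ \cite[Example~4]{maranzatto}, which gives the upper bound. For the lower bound, random relabeling lets us assume that the scheduler is admissible and that $a$ is its network-average age.

Let $i$ and $j$ be $g\geq1$ hops apart. Then $d(i,j)\leq2Dg/\lambda$. A union bound over paths gives
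\begin{align}
\Pb(\tau(i,j)\leq t)\leq\sum_{k\geq g}\frac{(\lambda t)^k}{k!}\leq2^{-g}e^{2\lambda t}.
\end{align}
At $t=g/(8\lambda)$ this is less than $2/3$, so $d(i,j)\geq g/(24\lambda)$. Thus, $\lambda d$ is comparable to the hop distance.

All $b_i$ have the same value $b=\Theta(n^{1/(D+1)}/\lambda)$. Take $\theta=b$, $s=b/12$ and $\rho=s/64$. For large $n$, case (B) of Lemma~\ref{lem:packing} applies. The grid is covered by $M(\theta,3s)$ balls of radius $3s$. Comparing volumes, each ball contains at most $C_D$ nodes with pairwise distances above $\rho$, where $C_D$ depends only on $D$. Hence, \eqref{packing} gives $H\geq\rho/(36C_D)$, and \eqref{Hdef} gives $a=\Omega(\lambda_eb)$.
\end{Proof}

To show that other sparse networks do benefit from opportunism, we use a simple threshold rule. Define
\begin{align}
V_i(t)=\sum_{j\in\cN}\Pb(\tau(i,j)\leq t),\qquad W_i(t)=\int_0^tV_i(\sigma)\,d\sigma=\sum_{j\in\cN}\E\big[(t-\tau(i,j))^+\big].
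\end{align}
These are the mean size of the rumor from $i$ at time $t$, and the mean total time for which its nodes have been informed.

\begin{lemma}\label{lem:burst}
For every $t>0$, there is an admissible age-based rule such that, for all $i$,
\begin{align}
a_i=O\left(\frac{n+\lambda\max_jW_j(t)}{V_i(t)}\right). \label{burst}
\end{align}
Apart from two preset parameters, a node needs only its own age, a clock, and the source self-update signals.
\end{lemma}

\begin{Proof}
Let $K=\lceil\lambda\max_jW_j(t)/n\rceil$. Divide time into cycles of $2K$ slots, each slot of length $1/\lambda$. In the second slot of a cycle, a node uses the multiplier $\lambda t$ if it holds a version generated in that cycle. Equivalently, it does so if its age is less than the number of self-updates so far in the cycle. All other multipliers are zero.

During the second slot, the set of active nodes grows as a rumor run for total time $t$, and further deliveries may add to it. The first two slots contain two deliveries on average, at uniform locations. Starting a rumor from each of them at the beginning of the second slot can only enlarge the active set. Hence, the integral of $r_i$ over a cycle has mean at most $2W_i(t)/n\leq2K/\lambda$, which proves \eqref{budget}.

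The first slot contains a self-update followed by a delivery with a probability $p_0>0$ that depends only on $\lambda_e/\lambda$. Therefore, node $i$ obtains a version generated in the cycle with probability at least $p_0V_i(t)/n$. This event depends only on the randomness of that cycle. The age of $i$ is at most the number of self-updates since the start of the last completed cycle with this event. Applying Wald's identity to the cycles in reverse order gives
\begin{align}
a_i\leq\frac{2K\lambda_e}{\lambda}\left(1+\frac{n}{p_0V_i(t)}\right),
\end{align}
which implies \eqref{burst}.
\end{Proof}

Lemma~\ref{lem:burst} is most effective when a rumor stays small for a long time and then reaches nearly all nodes at once. We build such a network from a Sierpi\'nski graph \cite{klavzar}, a close relative of the Hanoi graphs in \cite{lavrov}.

\begin{theorem}\label{thm:tight}
There are arbitrarily large networks of maximum degree three, with all link rates equal to $\lambda/3$, on which an admissible age-based rule satisfies
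\begin{align}
\frac{\min_ia_i^{\rm u}}{\max_ia_i}=\Omega\Big(2^{\sqrt{(\log_2n)/5}}\Big).
\end{align}
Consequently, among networks with at most $n$ nodes, maximum degree three and link rates $\lambda/3$, the largest gain of an admissible opportunistic scheduler is $\exp(\Theta(\sqrt{\log n}))$.
\end{theorem}

\begin{Proof}
Choose the time unit so that $\lambda=3$. Let $k$ be large, $q=32^k$ and $m=8^k$. Consider the graph on words $z_{k-1}\cdots z_0$ over $q$ letters, in which $y\alpha\beta^j$ is adjacent to $y\beta\alpha^j$. Here $\alpha\neq\beta$ are letters, $0\leq j<k$, and $y$ is a prefix of length $k-j-1$. Every degree is $q$ or $q-1$.

Words with a given first letter form a copy of the graph for $k-1$, and any two copies are joined by an edge. By induction, any two words are at most $2^k-1$ hops apart. If two words $x$ and $x'$ have no letter in common, they are exactly $2^k-1$ hops apart. Indeed, the function
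\begin{align}
\chi(z)=\sum_{j=0}^{k-1}2^j\,\mathbf{1}\{z_j\text{ is not a letter of }x\}
\end{align}
changes by at most one along an edge, while $\chi(x)=0$ and $\chi(x')=2^k-1$.

To obtain the network, replace each word by a binary tree of depth at most $5k$, with one leaf for each incident edge and fewer than $2q$ nodes. Replace each edge by a path of $m$ links between the corresponding leaves. Assign each node to the word of a nearest tree. Every word receives $(1+o(1))qm/2$ nodes, so $\log_2n=5k^2+O(k)$. For a fixed node $i$ and a uniform node $j$, the two assigned words share a letter with probability at most $2k^2/q$.

Let $\mathcal{G}$ be the event that every tree link has weight at most $2^k$, and every replacement path has weight within $4^k$ of $m$. By Chernoff's bound, each requirement fails with probability at most $2e^{-2^k/4}$. There are $2^{O(k^2)}$ requirements, so $\Pb(\mathcal{G}^c)\leq1/q$ for large $k$.

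Any two nodes are joined by a route that meets at most $2^k+1$ replacement paths and $2^k$ trees. On $\mathcal{G}$, this gives
\begin{align}
\tau(i,j)\leq(2^k+1)(m+4^k)+10k\,4^k\leq t^+:=(2^k+3)m.
\end{align}
If the words of $i$ and $j$ share no letter, every route between them traverses at least $2^k-3$ complete replacement paths. On $\mathcal{G}$, we then have
\begin{align}
\tau(i,j)\geq(2^k-3)(m-4^k)\geq t^-:=(2^k-4)m.
\end{align}
Thus, for every $i$,
\begin{align}
V_i(t^+)\geq\frac n2,\qquad\frac1n\sum_j\Pb(\tau(i,j)<t^-)\leq\frac{3k^2}{q}. \label{sharp}
\end{align}

It follows that $W_i(t^+)\leq n(7m+3k^2t^+/q)\leq8mn$. By Lemma~\ref{lem:burst}, there is an admissible age-based rule with $a_i=O(m)$ for all $i$. On the other hand, by \eqref{sharp} and a union bound, the minimum in \eqref{bdef} is below $t^-$ with probability at most $3k^2\lambda t^-/q\leq9k^22^{-k}$. Hence, $b_i\geq t^-/2$, and $a_i^{\rm u}=\Omega(2^km)$ for all $i$.

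The ratio is therefore $\Omega(2^k)$, where $k=\sqrt{(\log_2n)/5}-O(1)$. The construction works for every large $k$, so the last claim follows together with \eqref{mainB}.
\end{Proof}

\section{Optimal Age Scaling for Vertex-Transitive Networks}

We now ask what the best age-based rule achieves on a given vertex-transitive network, of any degree. Here $V_i=V$ and $W_i=W$ do not depend on $i$, and the answer is
\begin{align}
\Psi=\inf_{t>0}\frac{n+\lambda W(t)}{V(t)}.
\end{align}
The term $n/V(t)$ is the number of rumors needed to reach a given node once. The term $\lambda W(t)/V(t)$ measures the effort spent per node reached. The difficulty in the converse is that overlapping versions share their cost, so we first bound the overlap.

Fix an age-based rule and a window. Condition on the common randomness and on the times of all self-updates and deliveries. Let the deliveries in the window occur at times $t_1<\cdots<t_m$. Their recipients are independent and uniform. For $t>t_p$, let $g_p(t)$ be the multiplier that the rule assigns to the version of delivery $p$, and let $g_p(t)=0$ otherwise. These functions are now deterministic, and $g_p(t)\leq g_q(t)$ whenever $p\leq q$ and $t>t_q$. Put $\sigma_p(t)=\int_0^tg_p$.

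Let $G_p(t)$ be the rumor started at time $t_p$ from the recipient of delivery $p$, using the points with $\xi\leq g_p$. Its nodes have multipliers at least $g_p$, and $\E|G_p(t)|=V(\sigma_p(t))$ for $t\geq t_p$. Every refreshed node lies in some $G_p$ at the end of the window.

For fixed $v$ and $t$, and for $u\leq t$, let $D_p(u)$ be the set of nodes from which these points lead to $v$ during $[u,t]$. Since the link rates are symmetric, $D_p(u)$ evolves as a rumor from $v$, at speed $g_p(u)$, as $u$ decreases.

\begin{lemma}\label{lem:overlap}
For $p\leq q$ and $t\geq t_q$,
\begin{align}
\E\big[|D_p(t_p)|\,|D_q(t_q)|\big]\leq V(\sigma_p(t))\,V(\sigma_q(t))+V'(\sigma_p(t))\,W(\sigma_q(t)). \label{overlap}
\end{align}
For $p<q$, the left-hand side equals $n^2\,\Pb(v\in G_p(t)\cap G_q(t))$.
\end{lemma}

\begin{Proof}
The last claim holds because the two recipients are uniform, and independent of each other and of the points.

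Let $\varphi(S,\sigma)$ be the mean size at time $\sigma$ of a rumor started from the set $S$. Then $Z_p(u)=\varphi(D_p(u),\sigma_p(u))$ is the conditional mean of $|D_p(t_p)|$ given the points in $[u,t]$. As $u$ decreases from $t$, it is a bounded martingale of finite variation with initial value $V(\sigma_p(t))$. The same holds for $Z_q$. Hence, the covariance of their final values is the expected sum of the products of their simultaneous jumps.

All jumps are non-negative. A rumor from $S\cup\{j\}$ is the union of rumors from $S$ and from $j$, so a jump of $Z_q$ at time $u$ is at most $V(\sigma_q(u))$. Also, $Z_q$ has no jumps before $t_q$. By the Kolmogorov equation and the Markov property, the expected total size of the jumps of $Z_p$ per unit time is
\begin{align}
g_p(u)\,\E\big[\partial_\sigma\varphi(D_p(u),\sigma_p(u))\big]=g_p(u)\,V'(\sigma_p(t)).
\end{align}
Using $g_p\leq g_q$ on $(t_q,t]$, the covariance is at most
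\begin{align}
V'(\sigma_p(t))\int_{t_q}^tg_q(u)\,V(\sigma_q(u))\,du=V'(\sigma_p(t))\,W(\sigma_q(t)),
\end{align}
which proves \eqref{overlap}.
\end{Proof}

\begin{theorem}\label{thm:formula}
On every connected undirected vertex-transitive network, the least age of an admissible age-based rule is $\Theta(\Psi)$. The implied constants depend only on $\lambda_e/\lambda$, and the threshold rule of Lemma~\ref{lem:burst} attains this order.
\end{theorem}

\begin{Proof}
Lemma~\ref{lem:burst} gives the upper bound. For the lower bound, we keep the conditioning above and define $F(t)=\sum_{p:\,t_p\leq t}V(\sigma_p(t))$. Let $t^*$ be the first time in the window at which $F\geq n/4$, or the end of the window if there is none. This time is deterministic under the conditioning. The jumps of $F$ have size one, so $F(t^*)\leq n/2$. The conditional mean number of refreshed nodes is at most $n$, and at most the final value of $F$. It is therefore at most $4F(t^*)$.

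For every node $v$ and almost every $t$,
\begin{align}
r_v(t)\geq\sum_pg_p(t)\,\mathbf{1}\{v\in G_p(t)\}\Big(1-\sum_{q>p}\mathbf{1}\{v\in G_q(t)\}\Big), \label{bonf}
\end{align}
where $G_p(t)$ is empty before $t_p$. Indeed, only the largest $p$ with $v\in G_p(t)$ can contribute a positive term.

For the deliveries up to $t^*$, write $\bar V_p=V(\sigma_p(t^*))$ and $\bar W_p=W(\sigma_p(t^*))$. Let $C$ be the conditional mean of the total cost of all nodes in the window. Sum \eqref{bonf} over $v$, integrate up to $t^*$, and apply Lemma~\ref{lem:overlap}. Since $V$ and $W$ are increasing and $d\sigma_p=g_p\,dt$, we obtain
\begin{align}
C\geq\sum_p\bar W_p-\frac1n\sum_{p<q}\big(\bar W_p\bar V_q+\bar V_p\bar W_q\big)\geq\Big(1-\frac{F(t^*)}{n}\Big)\sum_p\bar W_p\geq\frac12\sum_p\bar W_p.
\end{align}
By the definition of $\Psi$, we have $\Psi\bar V_p\leq n+\lambda\bar W_p$. Summing over $p$ gives
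\begin{align}
\Psi F(t^*)\leq nm+2\lambda C.
\end{align}

Now remove the conditioning. We have $\E[m]=\lambda H$. By Lemma~\ref{lem:window}, on average $F(t^*)\geq n/8$ and $C\leq nH$. Therefore,
\begin{align}
\Psi\leq24\lambda H=192\,\frac{\lambda}{\lambda_e}(1+a).
\end{align}
Since $a\geq\lambda_e/\lambda$, this gives $a=\Omega(\Psi)$.
\end{Proof}

\subsection{Special Case: Expanders}

Suppose that, for some $\phi>0$, the vertex-transitive network satisfies
\begin{align}
\sum_{i\in S,\,j\notin S}w_{ij}\geq\phi\lambda|S|\Big(1-\frac{|S|}{n}\Big),\qquad S\subseteq\cN.
\end{align}
Let $S_t$ be the rumor from one node. Lemma~\ref{lem:overlap}, with $p=q$ and unit multipliers, gives $\E|S_t|^2\leq V^2+V'W=(VW)'$. Hence, $V'\geq\phi\lambda\big(V-(VW)'/n\big)$, and integration yields
\begin{align}
V(t)\geq\phi\lambda W(t)\Big(1-\frac{V(t)}{n}\Big).
\end{align}
At the time when $V(t)=n/2$, we get $\lambda W(t)\leq n/\phi$. Thus, $\Psi\leq2+2/\phi$.

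There are arbitrarily large Cayley graphs of a fixed degree $\delta$ for which, with link rates $\lambda/\delta$, the constant $\phi$ is bounded away from zero \cite{lps}. On these networks, the threshold rule has $O(1)$ age with $O(1)$ connectivity and time-average rate at most $\lambda$ per node. In comparison, the $O(1)$ scheme of \cite{mitra} uses $O(\sqrt n)$ connectivity, under an instantaneous total rate constraint.

\section{Conclusion and Discussion}

We determined how much can be gained by always favoring fresher nodes. On a connected undirected network with equal source rates and per-node average budgets, the age of the stalest node improves by at most a factor of $n^{o(1)}$. On vertex-transitive networks, the same holds for the network-average age under a total budget. The gain is at most a constant on rings and wrap-around grids. For networks of maximum degree three with link rates $\lambda/3$, its largest value is $\exp(\Theta(\sqrt{\log n}))$.

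For age-based rules on vertex-transitive networks, the optimal age is governed by the growth of a single rumor. Opportunism is effective when a rumor can become large while most of its nodes were informed only recently. This is possible with bounded degree, and it fails on rings and grids.

The converse depends on condition \eqref{opp}, including its equal treatment of equally fresh nodes. Consider a ring on which every third version that enters the network is flooded. A node that receives such a version gossips very quickly until it has reached both neighbors, which takes three transmissions on average, and then falls silent. This scheme, in the spirit of rumor mongering \cite{demers}, meets the budget and has $O(1)$ age. It escapes Theorem~\ref{thm:grid} by favoring recent recipients over other nodes of the same age. By Theorem~\ref{thm:main}, every admissible scheduler with a polynomial gain must depart from \eqref{opp} in some way.

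Several questions remain. For networks with arbitrarily weak links, our upper and lower bounds on the largest gain differ by a factor of order $\sqrt{\log\log n}$ in the exponent. We do not know whether Theorem~\ref{thm:formula} extends to centralized opportunistic schedulers. We have also not treated directed links, or the network-average age of networks that are not vertex-transitive.

\end{document}
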